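# The Exact Oracle Complexity of Proper Learning with Polynomially Many Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call an oracle *universal* for a query type if it makes every p-evaluatable boolean concept class of polynomial query complexity learnable in polynomial time. For proper equivalence queries, with or without membership queries, $\Sigma_2^P$-complete oracles are known to be universal. We prove that an oracle is universal for these queries if and only if it solves, in polynomial time, every total search problem in $\mathrm{TF}\Sigma_2^P$. For deterministic learners, the languages that reduce to every universal oracle are exactly those in $\Sigma_2^P\cap\Pi_2^P$. Hence $\Sigma_2^P$-hardness is not needed, unless the polynomial hierarchy collapses. For equivalence queries alone, the characterization persists if hypotheses may be arbitrary circuits that compute members of the class. For the family of all protocols decidable in $\Sigma_i^P$, $i\ge1$, the exact answer is $\mathrm{TF}\Sigma_{i+1}^P$. For deterministic learning with membership queries alone, $\mathrm{TF}\Sigma_2^P$ suffices and $\mathrm S_2^P$ is necessary.

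*Key words:* query learning, proper learning, general dimension, total search problems, polynomial-time hierarchy

## 1 Introduction

A concept class may be learnable with few queries in Angluin's model [1] even though the right queries are hard to compute. A basic question is how much computational power closes this gap for all classes whose concepts can be evaluated in polynomial time.

For deterministic proper learning, Bshouty et al. [2] showed that a $\Sigma_5^P$ oracle is enough when only equivalence queries, or only membership queries, are asked. Hellerstein et al. [3] obtained $\Sigma_4^P$ for the two types together. Köbler and Lindner [4] lowered these bounds to $\Sigma_2^P$. In [5] they extended the result to other protocols, using the general dimension of Balcázar et al. [6]. For randomized learners, an NP oracle suffices for membership queries, and for learning circuits with equivalence queries [2].

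The paper [5] also gives two learning tasks for which an NP oracle is insufficient, unless the hierarchy collapses. In one, the hypotheses and the output use different representations. The other uses projective equivalence queries. Neither covers the standard model of proper equivalence and membership queries.

Here we determine the oracle power needed in the standard model. It is given by $\mathrm{TF}\Sigma_2^P$, the class of search problems whose solutions always exist and can be verified in coNP. This class was introduced by Kleinberg et al. [7]. It contains range avoidance and the linear ordering principle; see [8, 9] for its structure. Our main theorem is the following.

> An oracle $A$ makes every p-evaluatable class of polynomial query complexity properly learnable in polynomial time from equivalence queries, with or without membership queries, if and only if $\mathrm{TF}\Sigma_2^P\subseteq\mathrm{FP}^A$.

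The same holds if both sides of the equivalence are randomized. In the deterministic case it follows that some oracle that is not $\Sigma_2^P$-hard suffices for all these classes, unless $\Sigma_2^P=\Pi_2^P$. On the other hand, an NP oracle does not suffice unless $\Sigma_2^P\cap\Pi_2^P=\mathrm P^{\mathrm{NP}}$.

The algorithm of [5] estimates the size of the version space by approximate counting for NP sets. This tool is too strong for our purpose. It decides every language in AM, and AM is not contained in $\Sigma_2^P$ relative to some oracle [10]. Our algorithm keeps only a certified *upper* bound on the size. In each round it searches for a query together with one certificate that lowers the bound for all possible answers. The query need not eliminate many concepts, since progress is measured by the bound alone. The certificates come from Sipser's coding lemma [11], which Jeřábek [12] also used to express upper bounds on cardinalities.

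Our first lower bound exploits the difficulty of finding a name for a concept, in the tradition of Aizenstein et al. [13]. For equivalence queries alone we also prove a lower bound that does not depend on names: the learner may submit any circuit that computes a member of the class. With membership queries added, the same freedom makes randomization and an NP oracle sufficient. The hard classes are constructed for these proofs, and we make no hardness claim for any particular natural class.

We further obtain the exact answer for arbitrary protocols at each level $\Sigma_i^P$, $i\geq 1$. For deterministic learning with membership queries alone we prove upper and lower bounds that are not known to match. For subset and superset queries we prove only an upper bound.

## 2 Preliminaries

All strings are binary. We write $\|V\|$ for the cardinality of a set $V$, and $p\preceq q$ if $p$ is a prefix of $q$. Throughout, $i\ge1$.

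### 2.1 Learning Complexity and Universal Oracles

We use the model of [5]. A *representation* $C$ assigns a concept $\kappa_n(u)\subseteq\{0,1\}^n$ to each $n$ and each *name* $u$. We write $C\in\mathrm P$, and call $C$ p-evaluatable, if $x\in\kappa_n(u)$ is decidable in polynomial time. For fixed $n$, two names are *equivalent* if they denote the same concept. If $C\in\mathrm P$, inequivalence is an NP predicate.

A *protocol* $P$ specifies, for each query $q$ and answer $a$, the set $P_n(q,a)$ of names for which $a$ is a correct answer to $q$. These sets are closed under equivalence, and every query has a correct answer for every name. All our protocols are *p-honest*: correct answers have length polynomial in $n$ and $|q|$. The complexity of $P$ is that of the set $\{\langle0^n,q,a,u\rangle\mid u\in P_n(q,a)\}$.

Under $\mathrm{Mem}(C)$, a query is a point and the answer is its label. Under $\mathrm{Eq}(C)$, a query is a name $h$. The answer is "Yes" if $\kappa_n(h)$ is the target, and otherwise any point on which the two differ. The protocols $\mathrm{Sub}(C)$ and $\mathrm{Sup}(C)$ test the two inclusions in the same way. The symbol $\oplus$ combines query types.

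**Definition 1** *$C$ has* polynomial learning complexity *under $P$ if there are polynomials $d,m\geq1$ and a deterministic learner with the following property. On input $s,n$, for every target with a name of length at most $s$ and every teacher that answers correctly, it asks at most $d(s,n)$ queries of length at most $m(s,n)$ and outputs a name of the target.*

This is equivalent to polynomial general dimension [5, Theorem 9]. A *polynomial-time* learner runs in time polynomial in $s$ and $n$. A *randomized* learner must succeed with probability at least $2/3$ for every target and teacher. Learners are deterministic unless stated otherwise.

**Definition 2** *An oracle $A$ is* universal for Eq *if every $C\in\mathrm P$ of polynomial learning complexity under $\mathrm{Eq}(C)$ has a polynomial-time learner under $\mathrm{Eq}(C)$ with oracle $A$. If randomized learners are allowed, we say* r-universal. *The same terms apply to the other query types.*

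### 2.2 Total Search Problems

**Definition 3** (cf. [7]) *A problem in $\mathrm{TF}\Sigma_{i+1}^P$ is given by a relation $R\in\Pi_i^P$ and a polynomial $\ell$ such that every $x$ has a* solution, *that is, a string $w$ of length $\ell(|x|)$ with $R(x,w)$.*

We write $\mathrm{TF}\Sigma_{i+1}^P\subseteq\mathrm{FP}^A$ if each such problem has a polynomial-time algorithm with oracle $A$ that finds a solution for every input. We write $\mathrm{FBPP}^A$ instead if the algorithm is randomized and succeeds with probability at least $2/3$.

**Lemma 4**

1. *Suppose that a total search problem has polynomially bounded solutions that are recognizable in $\mathrm P^{\Sigma_i^P}$. Then there is a problem in $\mathrm{TF}\Sigma_{i+1}^P$ each of whose solutions contains a solution of the given problem.*
2. *If $\mathrm{TF}\Sigma_{i+1}^P\subseteq\mathrm{FP}^A$, then $\Sigma_{i+1}^P\cap\Pi_{i+1}^P\subseteq\mathrm P^A$. The same holds for $\mathrm{FBPP}^A$ and $\mathrm{BPP}^A$.*

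**PROOF.** For (1), append to a solution the oracle answers received by its verifier. For each positive answer, also append a witness for the outermost existential quantifier. The result, padded to a fixed length, can be checked in $\Pi_i^P$.

For (2), let $L\in\Sigma_{i+1}^P\cap\Pi_{i+1}^P$. Finding either a witness for $x\in L$ or a witness for $x\notin L$ is a problem in $\mathrm{TF}\Sigma_{i+1}^P$. □

## 3 Polynomial-Time Learning with an Oracle for Total Search

Checking the answer "Yes" to an equivalence query is a coNP problem. A proper learner need not check it, because it already holds a name of the target. The following variant of the admissible subsets of [5] captures this.

**Definition 5** *A protocol $P$ is* $\Sigma_i^P$-explicit *if there are a set $P^*\in\Sigma_i^P$ and a polynomial-time function $\nu$ such that for all $n,q,a$ one of the following holds.*

1. *$\nu(0^n,q,a)=\bot$ and $P_n^*(q,a)=P_n(q,a)$.*
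2. *$\nu(0^n,q,a)$ is a name equivalent to every member of $P_n(q,a)$, and $P_n^*(q,a)=\emptyset$.*

Every protocol in $\Sigma_i^P$ is $\Sigma_i^P$-explicit. For $C\in\mathrm P$, the protocols $\mathrm{Mem}(C)$, $\mathrm{Eq}(C)$ and $\mathrm{Mem}(C)\oplus\mathrm{Eq}(C)$ are NP-explicit: let $\nu$ return $h$ when the equivalence query $h$ is answered "Yes". Subset and superset protocols are in coNP, so they are $\Sigma_2^P$-explicit.

We can now state the main theorem and its counterpart for arbitrary protocols.

**Theorem 6** *For every oracle $A$, the following are equivalent.*

1. *$A$ is universal for $\mathrm{Eq}$.*
2. *$A$ is universal for $\mathrm{Mem}\oplus\mathrm{Eq}$.*
3. *$\mathrm{TF}\Sigma_2^P\subseteq\mathrm{FP}^A$.*

*The equivalence also holds with "r-universal" and $\mathrm{FBPP}^A$.*

**Theorem 7** *For every $i\ge1$ and every oracle $A$, the following are equivalent.*

1. *Whenever $C\in\mathrm P$ has polynomial learning complexity under a $\Sigma_i^P$-explicit protocol, it has a polynomial-time learner under that protocol with oracle $A$.*
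2. *Statement (1) holds for all protocols in $\Sigma_i^P$.*
3. *$\mathrm{TF}\Sigma_{i+1}^P\subseteq\mathrm{FP}^A$.*

A $\Sigma_{i+1}^P$-complete oracle satisfies (3) by prefix search, so we recover the earlier upper bounds listed in Figure 1. Section 5 shows that (3) is strictly weaker than $\Sigma_{i+1}^P$-hardness, unless the hierarchy collapses.

| protocol | sufficient by [5] | sufficient here | necessary here |
|---|---|---|---|
| Mem | $\Sigma_2^P$ | $\mathrm{TF}\Sigma_2^P$ | $\mathrm S_2^P$ |
| Eq | $\Sigma_2^P$ | $\mathrm{TF}\Sigma_2^P$ | $\mathrm{TF}\Sigma_2^P$ |
| Mem ⊕ Eq | $\Sigma_2^P$ | $\mathrm{TF}\Sigma_2^P$ | $\mathrm{TF}\Sigma_2^P$ |
| Sub, Sup, Sub ⊕ Sup | $\Sigma_3^P$ | $\mathrm{TF}\Sigma_3^P$ | not studied |
| all protocols in $\Sigma_i^P$ | $\Sigma_{i+1}^P$ | $\mathrm{TF}\Sigma_{i+1}^P$ | $\mathrm{TF}\Sigma_{i+1}^P$ |

*Fig. 1. Oracle power for deterministic learning of all $C\in\mathrm P$ of polynomial learning complexity*

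There is no conflict with the lower bounds of [5]. In the protocols used there, a "Yes" answer imposes a coNP condition without, in general, supplying a name of the target.

In this section we prove the upper bounds. They follow from the next theorem.

**Theorem 8** *Let $C\in\mathrm P$ have polynomial learning complexity under a $\Sigma_i^P$-explicit protocol $P$, via the polynomials $d$ and $m$. There are a problem in $\mathrm{TF}\Sigma_{i+1}^P$ and a deterministic polynomial-time algorithm that, given any solver for this problem, learns $C$ under $P$ with at most $8(s+1)\,d(s,n)$ queries.*

### 3.1 Good Queries and Size Certificates

Fix $s$ and $n$, and write $d=d(s,n)$ and $m=m(s,n)$. Call a name *short* if its length is at most $s$. The first lemma is a form of [5, Lemma 19].

**Lemma 9** *Let $V$ be a nonempty set of short names in which no equivalence class has more than $\frac34\|V\|$ members. Then some query $q$ of length at most $m$ satisfies*
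$$\|V\cap P_n(q,a)\|\le\Bigl(1-\frac1{4d}\Bigr)\|V\|\qquad\text{for all }a.$$

**PROOF.** Otherwise every query of length at most $m$ has an answer that excludes fewer than $\|V\|/4d$ members of $V$. Give these answers to the learner of Definition 1. More than $\frac34\|V\|$ names are consistent with its first $d$ answers, and the run is legitimate for each of them as the target. So the learner halts within $d$ queries, and its output is equivalent to all these names. This contradicts the assumption on $V$. □

Choose a polynomially bounded $l$ such that all correct answers to queries of length at most $m$ are shorter than $l$. Let $j$ be the least positive integer with $2^j\ge2\bigl(8dj(s+1)+l+1\bigr)$, and put
$$t=8dj,\qquad N=t(s+1),\qquad r=N+l+1.$$
These numbers are polynomially bounded, and $2^j\ge2r$. We encode short names by $s+1$ bits, so that $t$-tuples of short names become vectors in $\mathrm{GF}(2)^N$.

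**Definition 10** *A* $k$-certificate *for a set $V$ of short names is a tuple $H=(h_1,\dots,h_r)$ of linear maps $\mathrm{GF}(2)^N\to\mathrm{GF}(2)^k$ such that every $\bar u\in V^t$ is* isolated *by some $h_e$. This means that $h_e(\bar u)\ne h_e(\bar v)$ for all $\bar v\in V^t\setminus\{\bar u\}$.*

For $k\ge0$, write $k^-=\max(k-j,0)$.

**Lemma 11** *Suppose that $V$ has a $k$-certificate.*

1. *We have $\|V\|^t\le r2^k$. If $k=0$, then $\|V\|\le1$.*
2. *Let $(V_a)$ be a family of at most $2^l$ sets of short names, each of size at most $(1-\frac1{4d})\|V\|$. Then a single tuple is a $k^-$-certificate for all the $V_a$.*

**PROOF.** Each map isolates at most $2^k$ vectors, and a constant map isolates nothing in a set with two or more elements. This gives (1).

For (2), we have
$$\|V_a\|^t\le\Bigl(1-\frac1{4d}\Bigr)^{8dj}r2^k\le4^{-j}r2^k\le2^{k-j-1}\le2^{k^--1}.$$
A random linear map to $\mathrm{GF}(2)^{k^-}$ agrees on two given distinct vectors with probability $2^{-k^-}$. It therefore fails to isolate a given $\bar u$ within $V_a^t$ with probability at most $1/2$. For $r$ independent maps, all fail with probability at most $2^{-r}$. There are at most $2^{N+l}=2^{r-1}$ pairs $(a,\bar u)$, so some choice of maps works for every pair. □

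### 3.2 The Algorithm

As in [5], we keep a list $S$ of queries with their answers, and a list $W$ of names that stand for their whole equivalence classes. Let $V(S,W)$ be the set of short names $u$ such that

- $u\in P_n^*(q,a)$ for all $(q,a)\in S$, and
- $u$ belongs to $W$ or is inequivalent to every member of $W$.

A *state* is a tuple $\langle0^s,0^n,S,W,k,H\rangle$. It is *sound* if $W$ consists of pairwise inequivalent short names, $V(S,W)\neq\emptyset$, $0\le k\le N$, and $H$ is a $k$-certificate for $V(S,W)$.

We define a search problem STEP. An input that is not a sound state has the single solution "unsound". A sound state has the following solutions.

- **Output $u$**, where $u\in V(S,W)$ and all names in $V(S,W)$ are equivalent.
- **Merge $(w,H')$**, where $k>0$, the name $w$ is short and inequivalent to every member of $W$, and $H'$ is a $k^-$-certificate for $V(S,W\cup\{w\})$.
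- **Ask $(q,H')$**, where $k>0$, $|q|\le m$, and $H'$ is a $k^-$-certificate for $V(S\cup\{(q,a)\},W)$ for every $a$ with $|a|<l$.

The learner is shown in Figure 2.

```
S ← ∅;  W ← ∅;  k ← N;  H ← (identity, ..., identity)
loop
    obtain a solution of STEP for the current state
    case Output u:
        output u and halt
    case Merge (w, H'):
        W ← W ∪ {w}
    case Ask (q, H'):
        ask q and receive a
        if ν(0^n, q, a) ≠ ⊥ then output this name and halt
        S ← S ∪ {(q, a)}
    k ← max(k − j, 0);  H ← H'
end loop
```

*Fig. 2. The learner of Theorem 8*

We claim that the state is always sound and that $V(S,W)$ always contains a name of the target. This holds initially.

A pair $(q,a)$ enters $S$ only if $P_n^*(q,a)=P_n(q,a)$, so it excludes no name of the target. Now suppose that $w$ enters $W$. If $w$ names the target, it satisfies all conditions in $S$ and belongs to the new set. If it does not, all target names in the old set remain. The other requirements for soundness are part of the definition of a solution. This proves the claim.

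Hence any output is correct. After $N/j=8d(s+1)$ rounds we have $k=0$, and the only possible solutions are of type Output. This gives the stated bound on the number of queries.

### 3.3 The Complexity of the Algorithm

By Lemma 4(1), the next lemma completes the proof of Theorem 8.

**Lemma 12** *STEP is total. Its solutions are polynomially bounded and recognizable in $\mathrm P^{\Sigma_i^P}$.*

**PROOF.** Consider a sound state and put $V=V(S,W)$. If all names in $V$ are equivalent, there is an Output solution. Otherwise $k>0$ by Lemma 11(1). Let $M$ be a largest equivalence class in $V$.

Suppose that $\|M\|\le\frac34\|V\|$, and take the query $q$ of Lemma 9. For every $a$, the set $V(S\cup\{(q,a)\},W)$ is contained in $V\cap P_n(q,a)$. Lemma 11(2) therefore gives an Ask solution.

Suppose instead that $\|M\|>\frac34\|V\|$. Since $M\ne V$, we have $\|V\|>4$ and $\|M\|>3$. A class represented in $W$ has at most one member in $V$, so $M$ is not represented in $W$. Choose $w\in M$. Then
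$$\|V(S,W\cup\{w\})\|=\|V\|-\|M\|+1\le\tfrac12\|V\|,$$
and Lemma 11(2) gives a Merge solution. This proves totality.

Solutions clearly have polynomial length. Membership in $V(S,W)$ is a conjunction of polynomially many $\Sigma_i^P$ and NP conditions, so it is in $\Sigma_i^P$. A tuple $H$ *fails* to be a certificate for such a set $V$ exactly if
$$\exists\,\bar u,\bar v_1,\dots,\bar v_r\in V^t:\quad\bigwedge_{e=1}^r\bigl(\bar v_e\ne\bar u\ \wedge\ h_e(\bar v_e)=h_e(\bar u)\bigr).$$
This is a $\Sigma_i^P$ condition. It remains one with a further existential quantifier over the answer $a$. Nonemptiness of $V$, and the existence of two inequivalent names in $V$, are also in $\Sigma_i^P$. Thus soundness and all three kinds of solution can be tested in $\mathrm P^{\Sigma_i^P}$. □

Theorem 8 shows that (3) implies (1) and (2), in both Theorem 6 and Theorem 7.

For the randomized part of Theorem 6, assume $\mathrm{TF}\Sigma_2^P\subseteq\mathrm{FBPP}^A$. Then $\mathrm{NP}\subseteq\mathrm{BPP}^A$ by Lemma 4(2), so proposed solutions can be checked with exponentially small error. By repetition, the solver used in Figure 2 can be made to fail with exponentially small probability.

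## 4 Non-learnability with Weaker Oracles

To extract a solution from a learner we must simulate its teacher, and this may itself require an NP oracle. We therefore show first that a universal oracle solves SAT. The following notion lets one construction serve for both steps.

A *guarded problem* consists of polynomial-time predicates $\sigma(x,g)$ and $\rho(x,w,y)$. Here $g,w,y$ have length $\ell=\ell(|x|)\ge|x|+8$, for a polynomial $\ell$. The input $x$ is *live* if $\sigma(x,g)$ holds for some $g$. A string $w$ is a *solution* for $x$ if $\rho(x,w,y)$ holds for all $y$. We require that every live input has a solution.

A *refuter* takes $(x,w)$. It returns the least $y$ with $\neg\rho(x,w,y)$, or reports that $w$ is a solution.

**Lemma 13** *Suppose that every guarded problem can be solved on its live inputs in polynomial time, given oracle $A$ and its refuter. Then $\mathrm{TF}\Sigma_2^P\subseteq\mathrm{FP}^A$. The analogous statement holds for randomized algorithms and $\mathrm{FBPP}^A$.*

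**PROOF.** First let $\sigma(x,g)$ say that $g$ satisfies the formula $x$, and let $\rho(x,w,y)$ say that $w$ satisfies $x$. This refuter runs in polynomial time. Running the solver with a clock and checking its output gives $\mathrm{SAT}\in\mathrm P^A$.

Consequently every refuter is computable with oracle $A$. After padding, every problem in $\mathrm{TF}\Sigma_2^P$ is a guarded problem with $\sigma$ identically true, and the claim follows.

In the randomized case we get $\mathrm{SAT}\in\mathrm{BPP}^A$, and we compute refuters with exponentially small error. □

In the classes below, the points associated with $x$ are tuples encoded in $n=n(|x|)$ bits, for a sufficiently large, strictly increasing polynomial $n(\cdot)$. Each name associated with $x$ includes a string $g$ with $\sigma(x,g)$, which has no other effect on the concept. Malformed names, and names used with the wrong $n$, denote $\emptyset$.

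**Lemma 14** *Fix a guarded problem. Suppose that for every live $x$, a class contains distinct concepts $c_z$, $z\in\{0,1\}^\ell$, with names of length polynomial in $|x|$. Suppose also that a polynomial-time procedure, given $x$, a permitted query and the refuter, returns either*

- *a solution for $x$, or*
- *an answer that is correct for all but at most one of the $c_z$.*

*If the class has a polynomial-time learner with oracle $A$, then the guarded problem is solvable on live inputs in polynomial time with $A$ and the refuter. This holds even if the learner may output any circuit for the target. A randomized learner yields a randomized solver.*

**PROOF.** Run the learner against the procedure, stopping when a solution appears. Let $Q$ be the learner's polynomial time bound, which we enforce by a clock. For each $z$, let $T_z$ be a teacher for $c_z$ that gives the procedure's answer whenever that answer is correct.

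Fix the learner's coins and suppose that no solution appears. For all but at most $Q$ values of $z$, the run agrees with the run against $T_z$ until the learner halts or fails by asking a query that is not permitted. Its output is correct for at most one of these $z$. Averaging over $z$ and the coins gives
$$\frac23\le\Pr[\text{a solution appears}]+\frac{Q+1}{2^\ell}.$$
For large $|x|$ a solution thus appears with probability at least $1/2$, which repetition increases. For a deterministic learner the probability must be $1$. The finitely many remaining inputs are handled by a table. □

### 4.1 Equivalence and Membership Queries

We now complete the proof of Theorem 6. Given a guarded problem, let $K$ represent $\emptyset$ and, for every live $x$ and all $z,w\in\{0,1\}^\ell$, the concepts
$$b_{x,z}=\{\langle x,0\rangle,\langle x,1,z\rangle\},\qquad e_{x,w}=\{\langle x,0\rangle\}\cup\{\langle x,2,w,y\rangle\mid\neg\rho(x,w,y)\}.$$
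A name lists the type of the concept, its two indices, and $g$. Clearly $K\in\mathrm P$.

Two equivalence queries suffice to learn $K$. The first is $\emptyset$, and a counterexample reveals a live $x$. The second is $e_{x,w^*}=\{\langle x,0\rangle\}$, where $w^*$ is a solution for $x$. A counterexample now has the form $\langle x,1,z\rangle$ or $\langle x,2,w,y\rangle$, and either form determines the target. So $K$ has polynomial learning complexity under both $\mathrm{Eq}(K)$ and $\mathrm{Mem}(K)\oplus\mathrm{Eq}(K)$.

Apply Lemma 14 with $c_z=b_{x,z}$ and the following procedure.

- Answer a membership query positively only for the point $\langle x,0\rangle$.
- For a hypothesis that does not contain $\langle x,0\rangle$, return that point.
- For a name of the form $b_{x,z'}$, return $\langle x,1,z'\rangle$.
- For a name of the form $e_{x,w}$, call the refuter. Return the solution $w$ or the counterexample $\langle x,2,w,y\rangle$.

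Each answer is correct for all but at most one $z$. By Lemmas 13 and 14, each of (1) and (2) in Theorem 6 implies (3), in both the deterministic and the randomized version. □

### 4.2 Hypotheses Given as Circuits

The class $K$ is hard because the simple concept $\{\langle x,0\rangle\}$ has names that are hard to find. We next remove this source of difficulty.

Call a learner *extensionally proper* if its equivalence queries are arbitrary circuits that compute concepts of the class, and its output is any circuit for the target. Such a learner never has to produce a name.

**Theorem 15** *For every oracle $A$, the following are equivalent.*

1. *Every $C\in\mathrm P$ of polynomial learning complexity under $\mathrm{Eq}(C)$ has an extensionally proper polynomial-time learner that uses oracle $A$ and asks only equivalence queries.*
2. *$\mathrm{TF}\Sigma_2^P\subseteq\mathrm{FP}^A$.*

*The equivalence also holds for randomized learners and $\mathrm{FBPP}^A$.*

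**PROOF.** Names can be converted into circuits, so (2) implies (1) by Theorem 6.

For the converse, fix a guarded problem. We build a class in which a solution can be read from the *values* of every useful hypothesis. These hypotheses are also possible targets. They are learned by hypotheses that carry a further copy of a solution, and so on. Padding keeps the number of levels small.

*The class.* A *word of level* $k$, where $0\le k\le\ell$, is a tuple $\pi=(p_0,\dots,p_k)$ of strings with $|p_k|=\ell$ and $|p_j|<\ell$ for $j<k$. Let $T(\pi)$ be the set of tuples $\bar q=(q_0,\dots,q_\ell)$ of strings of length at most $\ell$ such that, for some $j\le k$,
$$q_0=p_00,\quad\dots,\quad q_{j-1}=p_{j-1}0,\quad q_j\preceq p_j.$$
Here $p0$ denotes $p$ followed by the bit $0$. For live $x$, define
$$c_{x,\pi}=\{\langle x,0,\bar q\rangle\mid\bar q\in T(\pi)\}\ \cup\ \{\langle x,1,\pi,y\rangle\mid k\ge1\text{ and }\neg\rho(x,p_k,y)\}.$$
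A name of this concept consists of $x$, $g$, $\pi$ and a padding string of length $\ell^{2^k}$. Together with $\emptyset$, this gives a representation $K'\in\mathrm P$.

*Polynomial learning complexity.* A counterexample to $\emptyset$ reveals $x$. The computationally unbounded learner then fixes a guard $g$ and a solution $w^*$ for $x$.

If $s\ge\ell^{2^\ell}$, the number of words is at most $(\ell+1)2^{(\ell+1)^2}\le s$, and the learner tries them all.

Otherwise the target has a level $k<\ell$ with $\ell^{2^k}\le s$. Words of level at most $k+1$ then have padding of length at most $s^2$, so they may serve as queries. The *shape* of a word is the list of the lengths of its components. There are $\ell^k\le s$ shapes of each possible level $k$, and the learner tries all of them.

Assume that the current shape is that of the target word $\pi$. Suppose that the learner knows $p_0,\dots,p_{j-1}$ and a proper prefix $p$ of $p_j$. To find the next bit $b$ of $p_j$, it asks $c_{x,\pi'}$ for
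$$\pi'=(p_0,\dots,p_{j-1},p,w^*).$$
This hypothesis has no points with tag $1$. A counterexample with tag $1$ therefore belongs to the target and reveals $\pi$.

Any other counterexample gives a tuple $\bar q\in T(\pi)\triangle T(\pi')$. Such a tuple must begin with $p_00,\dots,p_{j-1}0$ and satisfy $q_j\not\preceq p$. There are two cases, which the learner distinguishes by evaluating its hypothesis.

- If $\bar q\in T(\pi)$, then $q_j\preceq p_j0$. Hence $q_j$ begins with $pb$, which reveals $b$.
- If $\bar q\in T(\pi')$, then $q_j=p0$. Since $\bar q\notin T(\pi)$, we have $p0\not\preceq p_j$, and so $b=1$.

Thus at most $(k+1)\ell$ queries determine $\pi$. Under a wrong shape the learner proceeds in the same way, choosing the bit $0$ whenever an answer fits neither case. One further query tests the word obtained. The total number of queries is $O(s\ell^3)$.

*Reading a word from a circuit.* Suppose that a circuit computes $c_{x,\pi}$, and that $p_0,\dots,p_{j-1}$ are known and shorter than $\ell$. For a string $q$, consider two tuples that begin with $p_00,\dots,p_{j-1}0,q$. In one, all remaining components are $0^\ell$. In the other, they are all $1^\ell$.

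If $q\preceq p_j$, both tuples lie in $T(\pi)$. If $q\not\preceq p_j$, a tuple with this beginning can lie in $T(\pi)$ only if $j<k$ and its next component is a prefix of $p_{j+1}0$. This cannot hold for both $0^\ell$ and $1^\ell$.

Two evaluations of the circuit therefore decide whether $q\preceq p_j$. We recover $p_j$ bit by bit, and it is the last component exactly if its length is $\ell$. Hence $\pi$ can be recovered in polynomial time.

*The reduction.* Apply Lemma 14 to the level-$0$ concepts $c_z=c_{x,(z)}$. Let $\lambda$ denote the empty string. The point $\langle x,0,(\lambda,\dots,\lambda)\rangle$ belongs to exactly those concepts that are associated with $x$. If the submitted circuit rejects this point, return it. Otherwise recover the word $\pi$ of the circuit.

If $\pi=(z')$ has level $0$, return $\langle x,0,(z',\lambda,\dots,\lambda)\rangle$. This is a counterexample for every $z\ne z'$. If $\pi$ has level $k\ge1$, call the refuter on $(x,p_k)$. Either $p_k$ is a solution, or we obtain a point $\langle x,1,\pi,y\rangle$ that is a counterexample for every $z$.

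Lemmas 13 and 14 now give (2). □

With membership queries there is no such lower bound for randomized learners. The next proposition combines the majority strategy of [3] with the sampling method of [2].

**Proposition 16** *If $C\in\mathrm P$ has polynomial learning complexity under $\mathrm{Mem}(C)\oplus\mathrm{Eq}(C)$, then it has a randomized, extensionally proper, polynomial-time learner that uses membership queries, equivalence queries and an NP oracle.*

**PROOF.** Let $d$ be as in Definition 1 and put $\delta=1/4d$. Let $V$ be the set of short names consistent with the labels seen so far. With an NP oracle one can sample uniformly, in polynomial time and with exponentially small failure probability, from the witnesses of an NP relation [14]. In each round, draw polynomially many names from $V$. By Hoeffding's inequality and a union bound, we may assume that at each of the $2^n$ points the label frequencies in the sample are within $\delta/2$ of those in $V$.

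Use the oracle to look for a point at which both labels have sample frequency at least $\delta$. If one exists, a membership query there removes at least a $\delta/2$ fraction of $V$.

Otherwise let $f$ be the majority circuit of the sample. We claim that $f$ computes a concept of the class. If not, every equivalence query has a counterexample with respect to $f$, so we can answer the learner of Definition 1 according to $f$. Each answer is contradicted by less than a $\delta$ fraction of the sample. As in Lemma 9, more than three quarters of the sampled names are then equivalent to that learner's output. Their common concept is $f$, a contradiction.

We may therefore ask $f$ as an equivalence query. A counterexample leaves at most a $3\delta/2$ fraction of $V$. Since $V$ never becomes empty, the answer "Yes" arrives within $O(d(s+1))$ rounds. □

### 4.3 Arbitrary Protocols

To complete Theorem 7, note that (1) trivially implies (2). Assume (2).

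Let $D\in\Sigma_i^P$, and let $R\in\Pi_i^P$ be a polynomially bounded relation such that every $x\in D$ has a solution. Let $C$ represent the singletons, with $\kappa_n(u)=\{u\}$ if $|u|=n$ and $\kappa_n(u)=\{0^n\}$ otherwise. Write the target point as $xz$, where $|x|=\lfloor n/2\rfloor$. For a query $w$, we define two possible answers.

- The answer $1xz$ is always correct.
- The answer $0x$ is correct if $x\in D$ and $\neg R(x,w)$.

This protocol is in $\Sigma_i^P$. Two queries suffice: if the first is answered by $0x$, then $x\in D$, and a solution for $x$ forces the full answer.

Given a nonempty string $x$, run the polynomial-time learner with $s=n=2|x|$ and a clock, always answering $0x$. If $x\in D$, one of its queries is a solution. Otherwise the same run would be legitimate for every $z$. So with oracle $A$ we can compute a list that contains a solution whenever $x\in D$.

We deduce by induction that $\Sigma_e^P\subseteq\mathrm P^A$ for $e=0,\dots,i$. For $D\in\Sigma_e^P$ with $e\geq1$, take $R\in\Pi_{e-1}^P$ to be its witness relation, and test the list using the induction hypothesis.

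Finally, let $R$ be any problem in $\mathrm{TF}\Sigma_{i+1}^P$ and let $D$ contain all strings. Since $\Pi_i^P\subseteq\mathrm P^A$, we can select a solution from the list. This proves (3). □

### 4.4 Membership Queries Alone

For membership queries, randomized learners need only an NP oracle [2]. Deterministic learners need the power of symmetric alternation [15].

Recall that $L\in\mathrm S_2^P$ if there is a polynomial-time predicate $M(x,y,z)\in\{0,1\}$, with $y$ and $z$ of polynomial length $\ell$, such that
$$x\in L\Rightarrow\exists y\,\forall z\ M(x,y,z)=1,\qquad x\notin L\Rightarrow\exists z\,\forall y\ M(x,y,z)=0.$$
We decide $L$ by finding a short list of strings $y$ that together defeat every $z$. This idea is due to Cai [16]; see [12] for its connection with tournaments.

**Theorem 17** *If $A$ is universal for $\mathrm{Mem}$, then $\mathrm S_2^P\subseteq\mathrm P^A$.*

**PROOF.** Consider a polynomial-time relation "$u$ covers $v$", depending on $x$, between strings of a fixed polynomial length. A *cover* is a set of strings $u$ that covers every $v$ that can be covered at all. Suppose that a cover of polynomial size exists for every $x$. We show that a cover can be computed with oracle $A$.

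Encode points so that $n$ determines $|x|$, and take the concepts
$$c_x=\{\langle0,e\rangle\mid x_e=1\},\qquad c_{x,v}=c_x\cup\{\langle1,u,e\rangle\mid u\text{ covers }v\text{ and }(1v)_e=1\},$$
where the subscript $e$ selects the $e$-th bit. An unbounded learner reads $x$ and then asks $\langle1,u,1\rangle$ for all $u$ in a small cover. If all answers are negative, the target is $c_x$. After a positive answer it reads $v$ bit by bit. So the class has polynomial learning complexity.

Run the polynomial-time learner on the target $c_x$, whose labels are easy to compute. The strings $u$ in its queries form a cover. Otherwise some $c_{x,v}\ne c_x$ would give the same answers.

First let $u$ cover $v$ if $u$ satisfies the formula $x$. This shows that $\mathrm{NP}\subseteq\mathrm P^A$.

Now let $L\in\mathrm S_2^P$, and say that $(y,z)$ covers $(y',z')$ if $M(x,y,z')\ge M(x,y',z)$. Every pair covers itself, and of any two pairs at least one covers the other. Thus every nonempty set of pairs has a member that covers at least half of it. Greedy selection gives a cover of size at most $2\ell+1$.

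Compute a cover $\{(y_e,z_e)\}$ with oracle $A$. Suppose that $x\in L$, with witness $y^*$. For every $z$, some $(y_e,z_e)$ covers $(y^*,z)$, so $M(x,y_e,z)\ge M(x,y^*,z_e)=1$. If $x\notin L$, then some $z$ has $M(x,y_e,z)=0$ for all $e$. One NP query distinguishes the two cases. □

Li [17] proved that $\mathrm S_2\mathrm E$, the $2^{O(n)}$-time analogue of $\mathrm S_2^P$, contains a language that has no circuits of size $2^n/n$. By padding, $\mathrm S_2^P\subseteq\mathrm P^{\mathrm{NP}}$ implies $\mathrm S_2\mathrm E\subseteq\mathrm E^{\mathrm{NP}}$. Derandomizing the membership-query algorithm of [2] would therefore prove a near-maximal circuit lower bound.

**Corollary 18** *If SAT is universal for $\mathrm{Mem}$, then $\mathrm E^{\mathrm{NP}}$ contains a language that has no circuits of size $2^n/n$.*

## 5 The Languages Needed for Learning

It remains to compare total search with the decision oracles used in earlier work. Megiddo and Papadimitriou [18] observed that NP does not reduce to a total NP search problem unless $\mathrm{NP}=\mathrm{coNP}$. We combine this argument with a finite extension construction, so that it also covers reductions tailored to a particular oracle.

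**Theorem 19** *A language $L$ belongs to $\mathrm P^A$ for every oracle $A$ with $\mathrm{TF}\Sigma_{i+1}^P\subseteq\mathrm{FP}^A$ if and only if $L\in\Sigma_{i+1}^P\cap\Pi_{i+1}^P$.*

**PROOF.** One direction is Lemma 4(2). For the other, let $L\notin\Sigma_{i+1}^P\cap\Pi_{i+1}^P$. List the problems in $\mathrm{TF}\Sigma_{i+1}^P$ as $R_0,R_1,\dots$, and the clocked polynomial-time oracle machines as $M_0,M_1,\dots$. The first list need not be effective.

We define a string-valued function $F(c,x)$ in stages, and put
$$A=\{\langle c,x,b\rangle\mid\text{the }b\text{-th bit of }F(c,x)\text{ exists and is }1\}.$$
Before stage $e$, only finitely many values of $F$ are fixed. During stage $e$, a new value $F(c,x)$ is *allowed* if either $c\le e$ and it is an $R_c$-solution for $x$, or $c>e$ and it is the empty string. A run of $M_e$ is *legal* if its oracle answers agree with some extension of the fixed values by allowed values.

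By totality, $M_e$ has a legal run on every input. The existence of a legal accepting run is a $\Sigma_{i+1}^P$ property of the input. Indeed, we can guess the polynomially many new values that the run uses, and verify them against the finitely many relations $R_0,\dots,R_e$. The same applies to legal rejecting runs.

If all legal runs decided $L$ correctly, then $L$ would lie in $\Sigma_{i+1}^P\cap\Pi_{i+1}^P$. So some legal run is wrong, and we fix the finitely many values it uses. To end the stage, we give an allowed value to the first pair $(c,x)$, in a fixed enumeration, on which $F$ is undefined.

In the limit $F$ is total and no $M_e$ decides $L$ with oracle $A$. For each $c$, all values $F(c,x)$ are $R_c$-solutions, except for the finitely many fixed before stage $c$. Hence every $R_c$ is solvable in polynomial time with oracle $A$. □

The construction gives no bound on the complexity of $A$ itself. Together with Theorem 6 and Lemma 4, it yields the following description of the standard model.

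**Corollary 20** *The following hold both for $\mathrm{Eq}$ and for $\mathrm{Mem}\oplus\mathrm{Eq}$.*

1. *The languages that are polynomial-time Turing reducible to every universal oracle are exactly those in $\Sigma_2^P\cap\Pi_2^P$.*
2. *Every universal oracle is $\Sigma_2^P$-hard under polynomial-time Turing reductions if and only if $\Sigma_2^P=\Pi_2^P$.*
3. *SAT is universal if and only if $\mathrm{TF}\Sigma_2^P\subseteq\mathrm{FP}^{\mathrm{NP}}$. In that case $\Sigma_2^P\cap\Pi_2^P=\mathrm P^{\mathrm{NP}}$.*
4. *SAT is r-universal if and only if $\mathrm{TF}\Sigma_2^P\subseteq\mathrm{FBPP}^{\mathrm{NP}}$. In that case $\Sigma_2^P\cap\Pi_2^P\subseteq\mathrm{BPP}^{\mathrm{NP}}$.*
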